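# Control sets of linear control systems on solvable Lie groups modulo the central subgroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear control system with compact convex control range on a simply connected solvable Lie group, modulo a connected invariant subgroup containing the central subgroup of the drift. Under the Lie algebra rank condition, the control sets with nonempty interior of the quotient correspond to the cells of a convex partition of the control range. The partitions that occur are exactly those obtained by repeatedly cutting one cell along a hyperplane that misses the origin. If the nilradical is abelian, the cells are the chambers of an explicit hyperplane arrangement, which also determines which control sets can be reached from which.

## 1 Introduction

Linear control systems on Lie groups generalize the systems $\dot x=Ax+Bu$: the drift generates automorphisms and the control vector fields are invariant. They were introduced by Markus [15] for matrix groups and by Ayala and Tirao [5] in general. Jouan [12] showed that, together with their projections to homogeneous spaces, they model the transitive control-affine systems whose vector fields are complete and generate a finite dimensional Lie algebra. Existence and uniqueness of their control sets on solvable groups are studied in [4, 9, 10].

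Ayala and Da Silva [1] computed the control sets on the nonabelian group of dimension two. Their principal case is
$$\dot x=u\alpha x,\qquad \dot y=by+ux,\qquad x>0,$$
with $\alpha\neq0$, $b<0$ and $u$ in an interval $\Omega$. A constant control $u\neq b/\alpha$ preserves the ray $r_u$ of slope $u/(u\alpha-b)$. The control set is the union of the rays for which $u$ lies on the same side of $b/\alpha$ as $0$.

The remaining rays also have a meaning. The slope $z=y/x$ is a coordinate on the quotient by the central subgroup, and $\dot z=(b-\alpha u)z+u$. If $b/\alpha\in\operatorname{int}\Omega$, this equation has a second control set with nonempty interior, from which the first can be reached, but not conversely. Thus $b/\alpha$ divides the control range into two pieces, one for each control set in the space of rays. We ask what becomes of this division on an arbitrary solvable group with any number of inputs, and which rays can be steered to which.

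We work under the Lie algebra rank condition on $G/H$, where $G$ is simply connected and solvable, and $H$ is connected, invariant under the drift, and contains the central subgroup. To a control set with nonempty interior we attach its *cell*, formed by the mean values of the controls along its closed trajectories. Theorem 3.1 shows that the cells partition $\Omega$, up to their boundaries, and characterizes the partitions that arise as $G$, $H$ and the system vary. For abelian nilradicals, Theorem 3.2 computes the cells and the reachability order by linear feasibility tests. In that case, scalar quotients like the one above are the only obstructions.

The closest earlier results are the following. The homogeneous spaces of the two dimensional group are treated in [3], and the planar quotients of one-input systems on three dimensional groups in [11]. For affine systems on $\mathbb R^n$, Colonius, Santana and Setti show that a path of equilibria with controllable linearizations lies in one control set [7]. They also show that hyperbolic systems have a unique control set with nonempty interior, while nonhyperbolic ones may have several, all unbounded [8]. Our results determine these control sets' number and order when the matrices commute and the drift is hyperbolic.

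The use of fixed points of interior elements of a semigroup comes from San Martin and Tonelli [17]; see also [2, 8]. The cell is modelled on the Floquet spectrum of a control set [6]. Half-spaces appear as obstructions in Lawson's theory of maximal semigroups [14] and in Brammer's controllability theorem [19], whose eigenvector condition is the model for Lemma 3.4.

Section 2 introduces the quotient systems and their cells. Section 3 states the main theorems, proves them case by case, and ends by returning to the rays and the control set in the group.

## 2 Preliminaries

### 2.1 Control systems and control sets

Throughout, $\Omega\subset\mathbb R^m$ is compact and convex, $0\in\operatorname{int}\Omega$, and controls are piecewise constant with values in $\Omega$. We write $\mathcal O^+(x)$ for the set of points reachable from $x$, and $\mathcal O^-(x)$ for the set of points that can be steered to $x$. The Lie algebra rank condition is abbreviated LARC.

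A *control set* is a maximal controlled invariant set $C$ with $C\subset\overline{\mathcal O^+(x)}$ for all $x\in C$. **From now on, all control sets are assumed to have nonempty interior.** Distinct control sets are disjoint. Under the LARC we have the following facts; see [6, Section 3.2] and [8, Section 2.1].

- If $x\in\operatorname{int}C$, then $\operatorname{int}C\subset\mathcal O^+(x)$ and $C=\overline{\mathcal O^+(x)}\cap\mathcal O^-(x)$. Moreover, $\overline C=\overline{\operatorname{int}C}$.
- If $x\in\operatorname{int}\mathcal O^+(x)\cap\operatorname{int}\mathcal O^-(x)$, then $x$ is an interior point of a control set.

We say that $C_2$ is *reachable* from $C_1$ if some trajectory goes from $\operatorname{int}C_1$ to $\operatorname{int}C_2$. Mutually reachable control sets coincide.

The *mean* of a trajectory on $[0,T]$ is $\frac1T\int_0^Tu(t)\,dt$. The *cell* $\Omega_C$ of a control set $C$ is the interior of the set of means of the closed trajectories in $\operatorname{int}C$.

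A *binary partition* is a family of sets obtained from $\{\operatorname{int}\Omega\}$ by finitely many *cuts*. A cut replaces one member $P$ by $P\cap\{\mu<0\}$ and $P\cap\{\mu>0\}$, where $\mu$ is a real affine function taking both signs on $P$.

### 2.2 Linear control systems on solvable groups

Let $G$ be a connected, simply connected solvable Lie group with Lie algebra $\mathfrak g$. Its connected Lie subgroups are closed and simply connected [18, Theorem 3.18.12]. A *linear control system* on $G$ is
$$\dot g=\mathcal X(g)+\sum_{j=1}^m u_jY_j(g),\qquad u\in\Omega,\tag{$\Sigma$}$$
where the flow $\varphi_t$ of $\mathcal X$ consists of automorphisms and the $Y_j$ are right-invariant. Inversion converts this to the left-invariant convention of [1]. The solutions satisfy
$$\phi(t,g,u)=\phi(t,e,u)\varphi_t(g).\tag{1}$$

Write $(d\varphi_t)_e=e^{t\mathcal D}$. The *central subgroup* $G^0$ is the connected subgroup whose Lie algebra is the sum of the generalized eigenspaces of $\mathcal D$ for eigenvalues with zero real part.

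Let $H\supset G^0$ be a connected $\varphi$-invariant Lie subgroup, with Lie algebra $\mathfrak h$. Then $\Sigma$ induces a system on $M=G/H$. We call it a *reduced system* if it satisfies the LARC. The point $o=eH$ is a hyperbolic equilibrium of its drift.

Put
$$\mathfrak n=\mathcal D\mathfrak g+[\mathfrak g,\mathfrak g].$$
This is the derived algebra of the solvable algebra $\mathfrak g\rtimes\mathbb R\mathcal D$. It is therefore a nilpotent $\mathcal D$-invariant ideal, and it is abelian whenever the nilradical of $\mathfrak g$ is.

Since $\mathcal D$ is invertible on $\mathfrak g/\mathfrak h$, we have $\mathfrak g=\mathfrak n+\mathfrak h$. Fix $Z_j\in\mathfrak h$ with $Y_j-Z_j\in\mathfrak n$, and define on $\mathfrak g/\mathfrak h$
$$\widehat A(t,y)=t\mathcal D+\sum_jy_j\operatorname{ad}Z_j,\qquad A(u)=\widehat A(1,u).$$
By Lie's theorem, the maps $A(u)$ are simultaneously triangular over $\mathbb C$. Their diagonal entries are affine functions $\mu:\mathbb R^m\to\mathbb C$, called the *weights*. Each satisfies $\operatorname{Re}\mu(0)\ne0$. A weight is *real* if all its values are real. A point $u$ is *nonresonant* if $\operatorname{Re}\mu(u)\ne0$ for every weight.

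### 2.3 The system semigroup and the cells

The group $(G\rtimes_\varphi\mathbb R)\times\mathbb R^m$ acts on $M$ by $(g,t,y)\cdot xH=g\varphi_t(x)H$. By (1), the elements
$$\Big(\phi(t,e,u),\ t,\ \int_0^tu\Big),\qquad t>0,$$
form a semigroup $S$, which acts by the solution maps. It is generated by one-parameter semigroups, and hence generates a connected Lie group $L$. By the LARC, $L$ is transitive on $M$.

Let $S^\circ$ be the interior of $S$ in $L$. Then $SS^\circ\cup S^\circ S\subset S^\circ$, and $S^\circ$ is dense in $S$ by Krener's theorem [13, Chapter 3]. The map $a(g,t,y)=(t,y)$ is a surjective homomorphism $L\to\mathbb R^{1+m}$. For $s\in S$ we write $a(s)=t(1,\bar u(s))$, so that $\bar u(s)$ is the mean. The sets of elements fixing $p$ are denoted by $L_p$, $S_p$ and $S_p^\circ$.

**2.1 Lemma:** *Let $\Gamma$ be a nonempty open additive subsemigroup of $\mathbb R^d$.*

1. *The cone $\mathbb R_{>0}\Gamma$ is open and convex.*
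2. *If $v\in\mathbb R_{>0}\Gamma$ and $y\in\mathbb R^d$, then $tv-y\in\Gamma$ for some $t>0$.*
3. *If $0\notin\Gamma$, some linear functional is positive on $\Gamma$.*

**Proof:** Let $v\in\Gamma$ and $r>0$. For large integers $k$, the point $krv/\lfloor kr\rfloor$ belongs to $\Gamma$, and hence so does $krv$. Thus $\mathbb R_{>0}\Gamma$ is closed under addition, which gives 1. For 2, we may assume $v\in\Gamma$, and then $kv-y=k(v-y/k)\in\Gamma$ for large $k$. Item 3 follows from 1 by separation. $\square$

**2.2 Lemma:** *For a reduced system the following hold.*

1. *The group $\ker a$ is transitive on $M$.*
2. *A point $p$ is interior to a control set if and only if $S_p^\circ\ne\emptyset$. A closed trajectory that meets $\operatorname{int}C$ stays in $\operatorname{int}C$.*
3. *For every $p\in\operatorname{int}C$ we have $\Omega_C=\bar u(S_p^\circ)$. This is a nonempty open convex set whose closure contains $\bar u(S_p)$.*
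4. *Given $p\in\operatorname{int}C$, $g\in S_p$ and $w\in\Omega_C$, there is $h\in S_p^\circ$ with $\bar u(gh)=\bar u(hg)=w$.*

**Proof:** 1. The drift vanishes at $o$. Its bracket with a vector field $Z$ therefore has the value $\pm\mathcal DZ(o)$ at $o$. By the LARC and the invertibility of $\mathcal D$ on $T_oM$, the orbit of $[L,L]\subset\ker a$ through $o$ is open. Since $\ker a$ is normal and $L$ is transitive, all orbits of $\ker a$ are open. As $M$ is connected, there is only one.

2. If $S_p^\circ\neq\emptyset$, then $S^\circ p$ and $(S^\circ)^{-1}p$ are neighborhoods of $p$, so $p$ is interior to a control set. Conversely, let $p\in\operatorname{int}C$. Choose $g\in S^\circ$ so close to the identity that $gp\in\operatorname{int}C$, and then $h\in S$ with $hgp=p$. This gives $hg\in S_p^\circ$.

Finally, suppose $q=gp$ and $p=hq$ with $g,h\in S$. Then $q\in C$ and $gS_p^\circ h\subset S_q^\circ$, so $q\in\operatorname{int}C$.

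3. By item 1, the homomorphism $a|_{L_p}$ is onto, hence open. Thus $\Gamma_p=a(S_p^\circ)$ is an open semigroup, and $W_p=\bar u(S_p^\circ)$ is open and convex by Lemma 2.1.

For $q\in\operatorname{int}C$, take $g,h$ as above. Then $\Gamma_p+a(g)+a(h)\subset\Gamma_q$, so $W_p\subset W_q$ by Lemma 2.1(2). By symmetry, $W=W_p$ does not depend on $p$.

If $s\in S_p$ and $s_0\in S_p^\circ$, then $\bar u(s^ks_0)\to\bar u(s)$. Hence the set of means of closed trajectories in $\operatorname{int}C$ lies between $W$ and $\overline W$. Its interior is therefore $W$.

4. Apply Lemma 2.1(2) to $\Gamma_p$, with $v=(1,w)$ and $y=a(g)$. $\square$

## 3 The control sets of reduced systems

Our first result holds on every simply connected solvable group.

**3.1 Theorem:**

1. *Distinct control sets of a reduced system have disjoint cells. The cells form a binary partition in which every cut is made by a real weight.*
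2. *Conversely, every binary partition whose cutting hyperplanes miss the origin is the family of cells of some reduced system.*

In particular, a reduced system without real weights has exactly one control set.

When $\mathfrak n$ is abelian, Lemma 3.3 below identifies $M$ with $E=\mathfrak g/\mathfrak h$, and the reduced system becomes
$$\dot z=A(u)z+b(u),\qquad b(u)=\sum_ju_jY_j+\mathfrak h,\tag{2}$$
where the matrices $A(u)$ commute. For nonresonant $u$, its equilibrium is $z(u)=-A(u)^{-1}b(u)$.

For a real weight $\mu$, put
$$E_\mu^*=\{\xi\in E^*:\ \xi A(u)=\mu(u)\xi\text{ for all }u\}.$$
A *door* of $\mu$ is a point $u\in\operatorname{int}\Omega$ such that
$$\mu(u)=0\qquad\text{and}\qquad \xi b(u)=0\quad\text{for all }\xi\in E^*_\mu .$$
A real weight is *blocking* if it vanishes somewhere in $\operatorname{int}\Omega$ and has no door. Its zero set is then called a *wall*.

**3.2 Theorem:** *For a reduced system with $\mathfrak n$ abelian, the following hold.*

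1. *The cells are the connected components of the complement of the walls in $\operatorname{int}\Omega$.*
2. *$C_2$ is reachable from $C_1$ if and only if no blocking weight is negative on $\Omega_{C_1}$ and positive on $\Omega_{C_2}$.*
3. *For nonresonant $u\in\operatorname{int}\Omega$, we have $z(u)\in\overline C$ if and only if $u\in\Omega_C$.*

*Moreover, every finite family of hyperplanes that meet $\operatorname{int}\Omega$ and miss the origin is the family of walls of such a system.*

The proofs occupy Sections 3.1 to 3.4.

### 3.1 Fibrations of a reduced system

Let $\mathfrak k$ be a $\mathcal D$-invariant ideal of $\mathfrak g$ contained in the center of $\mathfrak n$, and let $K$ be its connected subgroup. Put
$$M'=G/KH,\qquad E=(\mathfrak k+\mathfrak h)/\mathfrak h .$$
The system on $M'$ is again reduced. We denote the projection by $\rho:M\to M'$.

**3.3 Lemma:** *The maps $A(u)$ commute on $E$. The vector group $E$ acts freely on $M$, its orbits are the fibers of $\rho$, and*
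$$s(x+z)=sx+e^{\widehat A(a(s))}z\qquad(s\in L,\ x\in M,\ z\in E).\tag{3}$$

**Proof:** The subspace $\mathfrak k\cap\mathfrak h$ is normalized by $\mathfrak h$ and centralized by $\mathfrak n$, so it is an ideal. The space $K/(K\cap H)\cong KH/H$ is simply connected, so $K\cap H$ is connected. It is therefore normal in $G$, and it is the stabilizer in $K$ of every point of $M$. This gives the free action of $E\cong K/(K\cap H)$, whose orbits are the fibers.

On $\mathfrak k$ we have $\operatorname{ad}Z_j=\operatorname{ad}Y_j$. Commutators among these maps and $\mathcal D$ belong to $\operatorname{ad}\mathfrak n$, which vanishes on $\mathfrak k$. Finally, the one-parameter subgroup of $L$ given by a constant control $u$ acts on $E$, by conjugation, as $e^{tA(u)}$. These subgroups generate $L$, and (3) follows. $\square$

Taking $\mathfrak k=\mathfrak n$, when $\mathfrak n$ is abelian, gives (2).

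By Lemma 2.2, each control set $C\subset M$ *lies over* a unique control set $C'\subset M'$, meaning that $\rho(\operatorname{int}C)\subset\operatorname{int}C'$. In that case $\Omega_C\subset\Omega_{C'}$. The next lemma describes the means that are lost in passing from $M'$ to $M$.

**3.4 Lemma:** *Let $q\in\operatorname{int}C'$ and $w\in\Omega_{C'}$. Suppose that $w$ belongs to the cell of no control set lying over $C'$. Then there are a nonzero $\xi\in E^*$ and a real weight $\mu$ such that*
$$\xi A(u)=\mu(u)\xi\quad\text{for all }u,\qquad \mu(w)=0,$$
*and $\xi(sx-x)\ge0$ for all $x\in\rho^{-1}(q)$ and all $s\in S_q$ with mean $w$. The inequality is strict if $s\in S_q^\circ$.*

**Proof:** Choose an origin in the fiber over $q$. By (3), each $s\in L_q$ acts on this fiber by
$$z\mapsto e^{\widehat A(a(s))}z+c(s).$$
The homomorphism $(c,a):L_q\to E\rtimes\mathbb R^{1+m}$ is onto by Lemma 2.2(1), hence open.

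Let $P=\{s\in S_q^\circ:\bar u(s)=w\}$. This is a nonempty semigroup, and $c(P)$ is open in $E$. Since $e^{tA(w)}$ acts trivially on $E/A(w)E$, the image $\Gamma$ of $c(P)$ in this quotient is an open additive semigroup.

We claim that $0\notin\Gamma$. Otherwise there is $s\in S_q^\circ$ with $c(s)\in A(w)E$ and $a(s)=t(1,w)$. By openness we may perturb $t$, keeping $c(s)$ fixed, so that $tA(w)$ has no eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$. Then
$$(I-e^{tA(w)})E=A(w)E,$$
so $s$ has a fixed point in the fiber. By Lemma 2.2, this contradicts the hypothesis.

By Lemma 2.1(3), the closed convex cone
$$Q=\{\xi\in E^*:\ \xi A(w)=0,\ \ \xi c(s)\ge0\text{ for all }s\in P\}$$
is nonzero. Since $c(P)$ is open, every nonzero element of $Q$ is strictly positive on $c(P)$. In particular, $Q$ contains no line.

Let $g\in S_q^\circ$ and $B=e^{\widehat A(a(g))}$. We show that $QB\subset Q$. By Lemma 2.2(4), choose $h\in S_q^\circ$ with $gh\in P$. Then $gs^kh\in P$ for all $s\in P$ and $k\geq1$. For $\xi\in Q$, commutativity gives $\xi BA(w)=0$, and therefore
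$$0\le\xi c(gs^kh)=\xi c(gh)+k\,\xi Bc(s).$$
Letting $k\to\infty$ shows that $\xi B\in Q$.

The commuting invertible maps $B$ have a common eigenvector in $Q$. Indeed, let $F\subset E^*$ be a common invariant subspace of least dimension with $F\cap Q\neq\{0\}$. By Brouwer's theorem, applied to a compact base of this cone, each $B$ has an eigenvector in $F\cap Q$. The corresponding eigenspace in $F$ is invariant under all the maps, so it equals $F$.

Choose $0\ne\xi\in F\cap Q$. The vectors $v\in\mathbb R^{1+m}$ with $\xi e^{\widehat A(v)}\in\mathbb R\xi$ form a subgroup containing the open set $a(S_q^\circ)$. This subgroup is all of $\mathbb R^{1+m}$. Differentiating gives $\xi A(u)=\mu(u)\xi$ with $\mu$ real, and $\mu(w)=0$.

If $s\in S_q$ has mean $w$, then $\xi(sx-x)=\xi c(s)$. This is positive for $s\in P$. For general $s$, take $s_0\in P$ and let $k\to\infty$ in $0<\xi c(s^ks_0)=k\xi c(s)+\xi c(s_0)$. $\square$

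### 3.2 The case of an arbitrary solvable group

**3.5 Proposition:** *Suppose that $E$ is $\mathbb R$ or $\mathbb C$, and that $A(u)$ acts on it as multiplication by $\mu(u)$. For each control set $C'\subset M'$, one of the following holds.*

- **(a)** *Exactly one control set lies over $C'$, and its cell is $\Omega_{C'}$.*
- **(b)** *The weight $\mu$ is real and takes both signs on $\Omega_{C'}$. Exactly two control sets lie over $C'$, and their cells are $\Omega_{C'}\cap\{\mu<0\}$ and $\Omega_{C'}\cap\{\mu>0\}$.*

**Proof:** Put $P^\pm=\Omega_{C'}\cap\{\pm\operatorname{Re}\mu>0\}$, and let $q\in\operatorname{int}C'$. An element of $S_q^\circ$ with mean in $P^+\cup P^-$ expands or contracts the fiber over $q$, and so has a fixed point there. Thus the cells of the control sets over $C'$ cover $P^+\cup P^-$.

Suppose that $C_1,C_2$ lie over $C'$ and that both cells meet $P^-$. Take $p_i\in\operatorname{int}C_i$ and $s_i\in S_{p_i}^\circ$ with mean in $P^-$. Since $\rho(p_1),\rho(p_2)\in\operatorname{int}C'$, we can steer $p_1$ into the fiber of $p_2$. Powers of $s_2$ contract this fiber to $p_2$, so $C_2$ is reachable from $C_1$. By symmetry, $C_1=C_2$. The same argument in reversed time applies to $P^+$.

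The set $P^+\cup P^-$ is dense in $\Omega_{C'}$, and cells are open. Hence one or two control sets lie over $C'$. If there is one, its cell is an open convex dense subset of $\Omega_{C'}$, so (a) holds.

If there are two, openness forces their cells to be exactly $P^+$ and $P^-$. Lemma 3.4 then applies at any $w\in\Omega_{C'}$ with $\operatorname{Re}\mu(w)=0$. It shows that $\mu$ is real. $\square$

**Proof of Theorem 3.1(1):** We use induction on $\dim G$. If $\mathfrak n=0$, then $M$ is a point, whose cell is $\operatorname{int}\Omega$.

Otherwise, choose $\mathfrak k$ minimal among the nonzero $\mathcal D$-invariant ideals of $\mathfrak g$ in the center of $\mathfrak n$. The system on $M'$ is a reduced system for the smaller group $G/K$, and its weights are among those of $M$. The assertion therefore holds for $M'$.

If $\mathfrak k\subset\mathfrak h$, then $M=M'$. If not, $E\cong\mathfrak k$ is irreducible under the commuting maps $\mathcal D$ and $\operatorname{ad}\mathfrak g$, so they act as real or complex scalars. By Proposition 3.5, each cell of $M'$ is either kept or cut by a real weight. $\square$

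### 3.3 The case $\mathfrak n$ abelian

Consider any system (2) with $A$ affine, $b$ linear, the $A(u)$ commuting and $A(0)$ hyperbolic. It is induced by a linear system on $G=E\rtimes\mathbb R^m$, where $e_j$ acts infinitesimally by $A(e_j)-A(0)$. Here
$$H=\mathbb R^m,\qquad \mathcal D=A(0)\oplus0,\qquad Y_j=(b(e_j),e_j),\qquad\mathfrak n=E.$$
We use this presentation from now on.

The bracket of the drift with the $j$-th control field is the constant field $\pm A(0)b(e_j)$. It follows that the LARC holds if and only if no proper subspace invariant under all $A(u)$ contains $b(\mathbb R^m)$. In that case, the quotient by any such invariant subspace is again a reduced system for $G$.

**3.6 Lemma:** *Let $\mu$ be blocking. There is an affine function $y:E\to\mathbb R$ such that, along all trajectories,*
$$\dot y=\mu(u)y+\beta(u),\tag{4}$$
*where $\beta$ is affine and positive on $\operatorname{int}\Omega$. The half-space $\{y\ge0\}$ is positively invariant. Moreover, $\mu(w)y(p)<0$ whenever $p\in\operatorname{int}C$ and $w\in\Omega_C$.*

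**Proof:** Consider the affine map
$$u\mapsto\big(\mu(u),\ b(u)|_{E^*_\mu}\big),$$
where $b(u)$ is viewed as a functional on $E_\mu^*$. It sends $\operatorname{int}\Omega$ to a relatively open convex set, which misses the origin because $\mu$ has no door. By separation, there are $\kappa\in\mathbb R$ and $\xi\in E^*_\mu$ such that $\beta=\kappa\mu+\xi b$ is positive on $\operatorname{int}\Omega$.

The function $y(z)=\xi z-\kappa$ satisfies (4). Invariance follows from $\beta\ge0$ on $\Omega$.

On a closed trajectory through $p$, with period $T$ and mean $w\in\operatorname{int}\Omega$, we have
$$\big(1-e^{T\mu(w)}\big)y(p)=\int_0^Te^{\int_t^T\mu(u(r))\,dr}\,\beta(u(t))\,dt .$$
The right side is positive, since $\beta(u(t))$ is nonnegative and has average $\beta(w)>0$. The last assertion now follows from Lemma 2.2(3). $\square$

**Proof of Theorem 3.2:** 1. By Lemma 3.6, no cell meets a wall. Conversely, let $w\in\operatorname{int}\Omega$ belong to no cell. Apply Lemma 3.4 with $M'$ a point, obtaining $\xi$ and $\mu$. No element of $S^\circ$ with mean $w$ has a fixed point on $E/\ker\xi$. Hence $w$ belongs to no cell of the scalar quotient
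$$\dot x=\mu(u)x+\xi b(u).$$

Suppose that $\mu$ has a door. For each $x$, the right side is an affine function of $u$ that vanishes at this door. It is not identically zero, by the LARC, so it takes both signs on $\Omega$. The scalar system can thus move in both directions at every point, and is controllable. By Theorem 3.1(1), its only cell is $\operatorname{int}\Omega$, a contradiction.

Therefore $\mu$ is blocking and $w$ lies on a wall. The cells are disjoint, open and connected, and their union is the complement of the walls. This proves 1.

2. Suppose a blocking weight is negative on $\Omega_{C_1}$ and positive on $\Omega_{C_2}$. Lemma 3.6 gives $y>0$ on $\operatorname{int}C_1$ and $y<0$ on $\operatorname{int}C_2$. Since $\{y\geq0\}$ is positively invariant, $C_2$ is not reachable from $C_1$.

Now suppose there is no such weight. Choose nonresonant $w_i\in\Omega_{C_i}$, points $p_i\in\operatorname{int}C_i$, and elements $s_i\in S^\circ_{p_i}$ with mean $w_i$. Let $E^+$ be the unstable subspace of $A(w_1)$ and $E^-$ the stable subspace of $A(w_2)$. Both are invariant under all $A(u)$. Put $F=E^++E^-$.

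Every weight $\mu$ of $E/F$ satisfies
$$\operatorname{Re}\mu(w_1)<0<\operatorname{Re}\mu(w_2).$$
If $\mu$ is real, it vanishes between $w_1$ and $w_2$, and by assumption it is not blocking on $E$. So it has a door. This is also a door for $E/F$, because $(E/F)^*_\mu\subset E^*_\mu$.

By item 1, the system on $E/F$ has exactly one control set. Its interior contains the images of $p_1$ and $p_2$, by Lemma 2.2(2). Hence $gp_1-p_2\in F$ for some $g\in S$. The linear part of $g$ maps $E^+$ onto itself, so there are $z^\pm\in E^\pm$ with
$$g(p_1+z^+)=p_2+z^- .$$
As $k\to\infty$, we have $s_1^{-k}(p_1+z^+)\to p_1$ and $s_2^k(p_2+z^-)\to p_2$. For large $k$, the element $s_2^kgs_1^k$ therefore maps a point of $\operatorname{int}C_1$ into $\operatorname{int}C_2$.

3. Let $u\in\Omega_C$ be nonresonant, and let $s\in S$ be the time-one element of the constant control $u$. Choose $s_k\in S^\circ$ converging to $s$. Since $e^{A(u)}$ is hyperbolic, for large $k$ the map $s_k$ has a fixed point $p_k$, and $p_k\to z(u)$. Also $\bar u(s_k)\in\Omega_C$ for large $k$. Lemma 2.2 and the disjointness of the cells give $p_k\in\operatorname{int}C$.

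If $u\notin\Omega_C$, item 1 provides a blocking weight $\mu$ whose sign at $u$ is opposite to its sign on $\Omega_C$. By Lemma 3.6, $\mu(u)y>0$ on $\operatorname{int}C$. On the other hand, $\mu(u)y(z(u))=-\beta(u)<0$. Thus $z(u)\notin\overline C$.

For the final assertion, write the given hyperplanes as $\{\mu_j=0\}$, with $\mu_j(0)=1$, and take
$$\dot z_j=\mu_j(u)z_j+1-\mu_j(u).$$
The weights are distinct, so the invariant subspaces are coordinate subspaces. No component of $b$ vanishes identically, so the LARC holds. Since $b_j=1$ on $\{\mu_j=0\}$, there are no doors. $\square$

**3.7 Remark:** With one input there are no doors. A door would be nonzero, so it would force $\xi b\equiv0$ for some $\xi\neq0$ in $E_\mu^*$, contrary to the LARC. The number of control sets is then one more than the number of points of $\operatorname{int}\Omega$ at which a real weight vanishes.

With several inputs, a wall can appear and later disappear as $\Omega$ grows. Let $\Omega$ be the ball of radius $R$ about $0$, and let $\mu(u)=\mu(0)+\langle\alpha,u\rangle$ be a real weight. Denote by $\alpha'$ the orthogonal projection of $\alpha$ onto $\{u:\xi b(u)=0\text{ for all }\xi\in E_\mu^*\}$. Then $\mu$ is blocking exactly when
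$$R|\alpha'|\le|\mu(0)|<R|\alpha|.$$

**3.8 Remark:** It is asked in [7] whether every control set of an affine system contains an equilibrium. For reduced systems (2), Theorem 3.2(3) shows that the closure of every control set does. The closure cannot be omitted. Consider
$$\dot z_1=z_1-u,\qquad\dot z_2=z_2-z_1,\qquad\dot z_3=z_3-uz_1 .$$
This system has the form (2), satisfies the LARC, and has one control set $C$. The function $V=2z_3-z_1^2-z_2^2$ obeys $\dot V=V-(z_1-z_2)^2$.

Thus $V\ge0$ on closed trajectories, and so $V>0$ on $\operatorname{int}C$, as $V$ has no critical points. Since $\{V\le0\}$ is positively invariant, $V>0$ on all of $C$. But $V$ vanishes at every equilibrium $(u,u,u^2)$.

### 3.4 The case of a prescribed partition

We use triangular systems on $\mathbb R^n$:
$$\dot z_j=\mu_j(u)z_j+f_j(z_1,\dots,z_{j-1}),\qquad j=1,\dots,n.\tag{5}$$
Here the $f_j$ are polynomials, and the $\mu_j$ are real affine functions with $\mu_j(0)\ne0$.

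**3.9 Lemma:** *If (5) satisfies the LARC, it is a reduced system. The projection that forgets $z_n$ is a fibration as in Proposition 3.5, with weight $\mu_n$.*

**Proof:** We follow the construction of [12]. Give the variables positive integer degrees $d_1<\dots<d_n$ such that $\deg f_j<d_j$. The vector fields
$$\sum_j(c_jz_j+g_j)\partial_j,\qquad c_j\in\mathbb R,\quad g_j\text{ polynomial},\quad\deg g_j<d_j,$$
form a finite dimensional Lie algebra $\mathfrak g$. Those with all $c_j=0$ form a nilpotent ideal with abelian quotient, so $\mathfrak g$ is solvable. All these fields are complete, being triangular, and they include the constant fields. By Palais' theorem [16], they integrate to a transitive action of the simply connected group $G$.

The drift $X\in\mathfrak g$ has a unique zero $o$, which is hyperbolic. Let $H$ be its stabilizer, which is connected because $\mathbb R^n$ is simply connected. Let $\varphi_t$ be conjugation by $\exp tX$. Then $H$ is invariant and $\mathcal D$ is hyperbolic on $\mathfrak g/\mathfrak h$, so $H\supset G^0$. The control fields belong to $\mathfrak g$, so (5) is induced by a linear system on $G$.

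For the last assertion take $\mathfrak k=\mathbb R\partial_n$. This is an ideal, and it commutes with all fields having $c_n=0$, in particular with $\mathfrak n$. $\square$

**Proof of Theorem 3.1(2):** We construct a system (5) satisfying the LARC, adding one coordinate for each cut. We maintain the following property.

> $(*)$ For each control set $C$ there is a finite set $\Lambda_C$ of linear functionals such that $\Pi_C=\{z:\ell(z)\ge0\text{ for all }\ell\in\Lambda_C\}$ contains $\operatorname{int}C$ and misses the interiors of all other control sets.

With no cuts, take a point and $\Lambda_C=\emptyset$. Suppose a system on $\mathbb R^n$ has been constructed, and that the next cut divides $\Omega_{C_0}$ by $\mu$. We add the equation
$$\dot y=\mu(u)y+f(z).$$
Let $\gamma$ be a closed trajectory of the old system, with period $T$ and with mean in $\{\mu=0\}$. Along $\gamma$, the new coordinate changes by
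$$I_\gamma(f)=\int_0^Te^{\int_t^T\mu(u(r))\,dr}f(\gamma(t))\,dt .$$
This is integration against a positive measure whose support is the image of $\gamma$.

*Choice of $f$.* For each $C\ne C_0$ whose cell meets $\{\mu=0\}$, fix a point $w_C$ of that intersection and a point $q_C\in\operatorname{int}C$. Choose closed trajectories $\gamma_C,\gamma'_C$ through $q_C$, both with mean $w_C$, such that $\gamma_C'$ passes through a point outside $\gamma_C$. This is possible by Lemma 2.2(3) and (4), since $\operatorname{int}C$ is not compact.

Let $\Theta$ be the union of all these trajectories. Those chosen for different control sets are disjoint. Hence there is a continuous function $h$ on $\Theta$ with
$$I_{\gamma_C}(h)<0<I_{\gamma'_C}(h)\qquad\text{for all these }C.\tag{6}$$

By $(*)$, the compact set $\Theta$ misses $\Pi_{C_0}$. Put $\ell^-=\max(0,-\ell)$. Then $\sum_\ell\ell\,(\ell^-)^2<0$ on $\Theta$, where $\ell$ ranges over $\Lambda_{C_0}$. For large $N$ we can therefore write, on $\Theta$,
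$$h=h_0^2+\sum_\ell\ell\,(N\ell^-)^2$$
with $h_0$ continuous. Approximate $h_0$ and $N\ell^-$ uniformly on $\Theta$ by polynomials $p_0$ and $p_\ell$, and set
$$f=\varepsilon+p_0^2+\sum_\ell\ell\,p_\ell^2 .$$
Then $f>0$ on $\Pi_{C_0}$. For close approximations and small $\varepsilon>0$, the function $f$ also satisfies (6). If $\Theta$ is empty, take $f=1$.

*The LARC.* The vector fields of the new system generate a connected Lie group of transformations, by the construction in Lemma 3.9. This group is transitive on the base $\mathbb R^n$. If the LARC failed, some orbit would have dimension $n$. That orbit would be a covering of $\mathbb R^n$, and hence would project bijectively. Every closed trajectory of the base would then lift to a closed trajectory.

However, there is a closed trajectory $\gamma$ in $\operatorname{int}C_0$ with mean in $\Omega_{C_0}\cap\{\mu=0\}$, and every such trajectory has $I_\gamma(f)>0$. So the LARC holds.

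*The cells.* The same inequality excludes case (a) of Proposition 3.5 over $C_0$. Thus $\Omega_{C_0}$ is cut by $\mu$.

If the cell of another control set $C$ were cut, Lemma 3.4 would apply at $q_C$ and $w_C$. It would show that $I_{\gamma_C}(f)$ and $I_{\gamma'_C}(f)$ cannot have opposite signs, contrary to (6). Hence no other cell is cut.

*Property $(*)$.* Let $C^-$ and $C^+$ be the control sets over $C_0$, with $\mu<0$ and $\mu>0$ on their respective cells. Since $f>0$ on $\operatorname{int}C_0$, variation of constants along closed trajectories gives $y>0$ on $\operatorname{int}C^-$ and $y<0$ on $\operatorname{int}C^+$. Take $\Lambda_{C^\pm}=\Lambda_{C_0}\cup\{\mp y\}$, and keep the other sets $\Lambda_C$. This completes the induction. $\square$

**3.10 Remark:** Even for $H=G^0$, the cells need not be the chambers of an arrangement when $\mathfrak n$ is nonabelian. Let $v=u-(\tfrac12,\tfrac12)$ range over $[-1,1]^2$, and consider
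$$\dot x=v_1x+1,\qquad\dot y=v_2y+1,\qquad\dot z=(v_1+v_2)z+y+2 .$$
The fields generate the five dimensional algebra spanned by
$$x\partial_x+z\partial_z,\quad y\partial_y+z\partial_z,\quad\partial_x+y\partial_z,\quad\partial_y,\quad\partial_z .$$
The construction of Lemma 3.9, applied to this algebra, gives a reduced system with $H=G^0$ and with $\mathfrak n$ the Heisenberg algebra.

By Theorem 3.2, the cells of the $(x,y)$-system are the four quadrants in $v$. The line $v_1+v_2=0$ meets two of them. It cuts the quadrant $v_2<0<v_1$, because $y+2>0$ on the interior of the corresponding control set.

It does not cut the opposite quadrant. At the equilibrium $(2,-2,1)$, for $v=(-\frac12,\frac12)$, the linearization satisfies Kalman's condition. This point is therefore interior to a control set. So are the nearby equilibria with $z=1$, which correspond to $v_2$ near $\frac12$ and $v_1+v_2=1/v_2-2$. The last quantity takes both signs, so Lemma 2.2(3) excludes a cut. There are exactly five cells.

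### 3.5 Rays and the control set in $G$

Take $H=G^0$, and let $\pi:G\to G/G^0$ be the projection. For abelian $\mathfrak n$ and nonresonant $u$, define the *ray* $r_u=\pi^{-1}(z(u))$. For the system in the Introduction, these are the rays of [1].

**3.11 Theorem:** *Suppose that $\Sigma$ satisfies the LARC and that $\mathfrak n$ is abelian. Let $u,v\in\operatorname{int}\Omega$ be nonresonant.*

1. *There are trajectories of $\Sigma$ from $\pi^{-1}(U)$ to $\pi^{-1}(V)$, for all neighborhoods $U$ of $z(u)$ and $V$ of $z(v)$, if and only if no blocking weight satisfies $\mu(u)<0<\mu(v)$.*
2. *Suppose also that $\mathcal O^+(e)$ is open. Then the control set of $\Sigma$ is $\mathcal C=\pi^{-1}(C_0)$, where $C_0$ is the control set whose cell contains $0$. If no wall separates $u$ from $0$, then $r_u\subset\overline{\mathcal C}$. Otherwise $r_u\cap\overline{\mathcal C}=\emptyset$.*

**Proof:** 1. Suppose there is no such weight. By Theorem 3.2, $U$ and $V$ meet the interiors of control sets $C_1$ and $C_2$, with $C_2$ reachable from $C_1$. A trajectory joining these interior points lifts to $G$. If there is such a weight, (4) gives $y(z(u))>0>y(z(v))$. The invariance of $\{y\ge0\}$ then excludes these trajectories for small $U$ and $V$.

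2. We use the following result of [4, 9], as stated in [11, Theorem 2.7]. If $G$ is solvable and $\mathcal O^+(e)$ is a neighborhood of $e$, then
$$\mathcal C=\overline{\mathcal O^+(e)}\cap\mathcal O^-(e)$$
is the only control set with nonempty interior, and $G^0\subset\operatorname{int}\mathcal C$.

By (1), $\phi(t,xg,\cdot)=\phi(t,x,\cdot)\varphi_t(g)$. Since $G^0$ is $\varphi$-invariant and contained in both $\mathcal O^\pm(e)$, this gives $\mathcal O^\pm(e)G^0=\mathcal O^\pm(e)$. Hence $\mathcal O^\pm(e)=\pi^{-1}(\mathcal O^\pm(o))$.

As $\pi$ is open, $o$ is interior to a control set $C_0$, and we have $\mathcal C=\pi^{-1}(C_0)$ and $\overline{\mathcal C}=\pi^{-1}(\overline{C_0})$. Since $z(0)=o$, Theorem 3.2(3) shows that $0\in\Omega_{C_0}$. The assertions about $r_u$ follow from items 1 and 3 of that theorem. $\square$
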